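# An Exact Sign Law for Entropy Drift under Sampler Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning with verifiable rewards (RLVR), tokens are often drawn from a truncated or tempered copy of the policy being trained. Wang, Steeves, and Liu proved that this mismatch moves Shannon entropy in a fixed direction, at first order in the step, whenever the likelihood ratio of sampler to policy is monotone. We prove a law that is exact at finite steps, covers every symmetric concave entropy, and needs a weaker hypothesis. Let $t$ be the learning rate times the advantage. For an update on one sampled token, a sharper sampler leaves less expected entropy than exact sampling for every $t\in(0,2]$, and a flatter sampler leaves more. At every other nonzero $t$ the predicted sign can fail. For the mean update, a sharper sampler sharpens the policy in the majorization order for every $t>0$. A flatter sampler that keeps the token ranking flattens it for every $t\in(0,4]$, and 4 is optimal. Our hypothesis is the weakest one that gives the sampled law and is preserved when tokens are split. We also give exact criteria for high temperature followed by truncation, which the earlier law does not cover.

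## 1 Introduction

The rule used to draw rollouts can decide whether an RLVR run loses or gains entropy. When the sampler differs from the policy, even a constant advantage moves the logits on average (Marek & Ryabinin, 2026). Under truncated sampling, this drift is large enough that masking or failing over-length responses sends entropy in opposite directions (Wang, Steeves & Liu, 2026).

Most theory of this effect linearizes the update (Cui et al., 2025; S. Wang et al., 2026; Zhang et al., 2026). The strongest sign statement we know is Theorem 1 of Wang, Steeves & Liu (2026), which we call the *first-order law*. It gives the sign of the derivative of Shannon entropy at step zero, for samplers with a monotone likelihood ratio. It names no step size at which that sign is guaranteed. It also does not cover other entropies, which can disagree with Shannon entropy during self-training (Srivastava, 2026).

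We show that the sign survives at finite steps. A sampled update with positive advantage is exactly a mixture of a point mass and one fixed distribution. Its effect on any concave entropy then factors into two monotone sequences, and summation by parts identifies the condition that the sampler must meet. The mean update needs a separate argument, because it can reorder the tokens. The paper contributes:

- An exact sign law for sampled updates, which contains the first-order law (Section 3.2).
- A majorization law for the mean update, with explicit step ranges in both directions (Section 3.3).
- Converses for the hypothesis and the step ranges, and criteria for high temperature followed by truncation (Sections 3.4 and 4).

## 2 Setup

**Updates at one position.** We work in the model of the first-order law: plain gradient steps, with separate logits for each prefix. Fix a prefix with $n\ge2$ tokens, logits $z$, and policy $\pi=\mathrm{softmax}(z)$. A sampler $\mu$ is any distribution on these tokens. For learning rate $\eta$ and constant advantage $c$, put $t=\eta c$. The *sampled update* on token $a$ and the *mean update* are

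$$
\pi^{(a)}=\mathrm{softmax}\big(z+t(e_a-\pi)\big),\qquad \bar\pi_t=\mathrm{softmax}\big(z+t(\mu-\pi)\big).
$$

The first describes a prefix visited once. The second averages the gradient over the sampler before taking the step.

**The first-order law.** Write $H$ for Shannon entropy. Wang, Steeves & Liu show that $\mathbb E_{a\sim\mu}H(\pi^{(a)})=H(\pi)-t\,\delta(\mu)+O(t^2)$, with *sharpness gap*

$$
\delta(\mu)=\sum_v(\mu_v-\pi_v)\,\pi_v\big(\log\pi_v+H(\pi)\big).
$$

They call $\mu$ *sharper* than $\pi$ if $\pi_u>\pi_v$ implies $\mu_u/\pi_u\ge\mu_v/\pi_v$, and *flatter* if it implies the opposite inequality. For non-uniform $\pi$ and $\mu\ne\pi$, their theorem gives $\delta>0$ in the first case and $\delta<0$ in the second. Top-$k$, top-$p$, min-$p$, and temperatures $T<1$ are sharper. Temperatures $T>1$ and uniform mixing are flatter.

**Entropies and majorization.** An *entropy* is any symmetric concave function $F$ of a positive probability vector. Examples are $H$, the Tsallis entropies $(1-\sum_vp_v^\alpha)/(\alpha-1)$ with $\alpha>0$, and the mass outside the $k$ most probable tokens.

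For vectors with equal sums, $y$ *majorizes* $x$ if, for every $k$, the $k$ largest entries of $y$ sum to at least those of $x$. Majorization is *strict* if $y$ is not a permutation of $x$. We use three standard facts (Marshall et al., 2011):

- $y$ majorizes $x$ exactly when $x=Ay$ for a doubly stochastic matrix $A$.
- In that case $F(x)\ge F(y)$ for every symmetric concave $F$.
- Strict majorization strictly lowers $H$ and the Rényi entropy of every order in $(0,\infty)$.

## 3 An Exact Sign Law for Mismatch Drift

Complete proofs are in Appendix A.

### 3.1 The gap at a finite step

At a finite step, sampling noise changes expected entropy even when $\mu=\pi$ (Huang et al., 2026). The part due to mismatch is the *exact gap*

$$
\Gamma_t^F(\mu)=\mathbb E_{a\sim\pi}F(\pi^{(a)})-\mathbb E_{a\sim\mu}F(\pi^{(a)}). \tag{1}
$$

The sharpness gap is its linearization: $\Gamma_t^H(\mu)=t\,\delta(\mu)+O(t^2)$.

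Every sampled update contains the same displacement $-t\pi$. Let $q=\mathrm{softmax}(z-t\pi)$. Multiplying $q_a$ by $e^t$ and renormalizing gives

$$
\pi^{(a)}=(1-w_a)\,q+w_ae_a,\qquad w_a=\frac{(e^t-1)q_a}{1+(e^t-1)q_a}. \tag{2}
$$

For $t>0$ the weight $w_a$ lies in $(0,1)$ and increases with $q_a$.

### 3.2 The sign of the exact gap

A *ranking* labels the tokens so that $\pi_1\ge\dots\ge\pi_n$. Let

$$
P_k=\sum_{v\le k}\pi_v,\qquad D_k=\sum_{v\le k}(\mu_v-\pi_v).
$$

Thus $D_k$ is the extra mass that the sampler gives to the top $k$ tokens.

**Definition 1.** A sampler is *weakly sharper* than $\pi$ if, for some ranking,

$$
D_k\ \ge\ P_k\,D_j\qquad\text{for all }1\le k\le j\le n. \tag{3}
$$

It is *weakly flatter* if the reverse inequalities hold. It is *non-degenerate* if $D_k\neq0$ for some $k$ with $\pi_k>\pi_{k+1}$.

We always use a ranking that witnesses the definition. A degenerate sampler only moves mass among tied tokens, so its exact gap is zero by symmetry. Every sampler covered by the first-order law is non-degenerate, and is weakly sharper or weakly flatter respectively (Appendix A.1). Condition (3) also allows non-monotone likelihood ratios.

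**Theorem 1 (Exact sign law).** *Let $\mu$ be weakly sharper than $\pi$, and let $0<t\le2$ or, more generally, $0<t\le 2/(\pi_1+\pi_2)$. Then*

$$
\Gamma_t^F(\mu)\ge0\qquad\text{for every entropy }F.
$$

*If $\mu$ is non-degenerate, the inequality is strict for every strictly concave $F$, and $\delta(\mu)>0$. For a weakly flatter sampler all these inequalities are reversed.*

*Proof idea.* By (2), $F(q)-F(\pi^{(a)})=w_a\psi_a$, where $\psi_a$ is the slope of a chord of $-F$ from $q$ toward $e_a$. In the stated range, $q$ is ranked like $\pi$. Symmetry and concavity then make $\psi$ nonincreasing with nonnegative mean. Summing by parts in both $w$ and $\psi$ writes the gap as a nonnegative combination of the quantities $D_j$ and $D_k-P_kD_j$. $\square$

### 3.3 From one token to the mean update

Theorem 1 compares a sampler with exact sampling. For the mean update we can compare the new policy directly with the old one.

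Set $d=\mu-\pi$ for a weakly sharper sampler and $d=\pi-\mu$ for a weakly flatter one. Write $\pi[s]=\mathrm{softmax}(z+sd)$, so that $\bar\pi_t$ is $\pi[t]$ in the first case and $\pi[-t]$ in the second. We say that $d$ *changes sign once* if no negative entry precedes a positive one. This holds for all sharper and flatter samplers. Let $\operatorname{logit}p=\log\frac p{1-p}$.

**Theorem 2 (Majorization law).** *Let $\mu\neq\pi$ be weakly sharper or weakly flatter than $\pi$.*

*(a) If $d$ changes sign once, then $\pi[s]$ strictly majorizes $\pi$ for every $s>0$.*

*(b) The policy $\pi$ strictly majorizes $\pi[-s]$ whenever*

$$
0<s<s^*:=\min_{v:\ d_v>d_{v+1}}\frac{\operatorname{logit}\pi_v-\operatorname{logit}\pi_{v+1}}{d_v-d_{v+1}}. \tag{4}
$$

*(c) If $\mu$ is weakly flatter and $\mu_1\ge\dots\ge\mu_n$, then $s^*>4$.*

*Proof idea.* Suppose a cumulative mass lands on the wrong side of $P_k$, and take the first such $k$. The top $k$ tokens bound the log-normalizer from one side and the remaining tokens bound it from the other. These bounds contradict (3). In (b) the step may reorder tokens, but $\pi[-s]_v/(1-\pi_v)$ stays monotone up to $s^*$, and this is enough to control every set of tokens. $\square$

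Under a top-$k$, top-$p$, min-$p$, or $T<1$ sampler that differs from $\pi$, a positive mean update of any size therefore lowers Shannon entropy and all Rényi entropies of order in $(0,\infty)$. Under $T>1$ or uniform mixing, all of them rise for $0<t\le4$. Negative advantages are covered by (b) for sharper samplers and by (a) for flatter ones. The threshold $s^*$ is positive whenever tied tokens have equal sampling probabilities.

### 3.4 What cannot be relaxed

A *refinement* of a ranked pair $(\pi,\mu)$ splits each token $v$ into $m_v$ tokens with probabilities $\pi_v/m_v$ and $\mu_v/m_v$, where $\pi_1/m_1\ge\dots\ge\pi_n/m_n$. It keeps the likelihood ratios, their order, and the policy mass that carries each of them.

**Theorem 3 (Optimality).**

*(a) If a ranked pair satisfies (3), so does every refinement. If it violates (3), there are a refinement and a Tsallis entropy $F$ such that, for all small $t>0$, $\Gamma_t^F<0$ and the mean update does not majorize the policy.*

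*(b) For every $\lambda\in(0,1)$, some pair has $D_k\ge\lambda P_kD_j$ for all $k\le j$ and yet $\delta(\mu)<0$.*

*(c) For every $t<0$ and every $t>2$, some policy and top-$k$ sampler have $t\,\Gamma_t^H(\mu)<0$.*

*(d) For every $n$, there is a pair for which the conclusion of Theorem 2(b) fails at all $s>s^*$. For every $t>4$, the mean update under uniform sampling lowers $H$ for some policy.*

By (a), condition (3) is necessary and sufficient for the sampled law to hold on all refinements. An individual pair can obey the law without (3). By (b), however, the coefficient $P_k$ cannot be scaled down even for Shannon entropy at first order. By (c), the steps at which the predicted sign always holds for sampled updates are exactly those in $(0,2]$.

## 4 Truncated Samplers in Practice

High temperature followed by truncation is neither sharper nor flatter, because its likelihood ratio rises along the kept tokens and then drops to zero. Plain truncation also leaves the sharper class under arbitrarily small errors in the kept probabilities. The next result treats both cases.

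**Proposition 1 (Truncated samplers).** *Let $\mu$ be supported on the top $m$ tokens, with discarded mass $x=1-P_m>0$.*

*(a) If $\mu_v\ge(1+x)\pi_v$ for all $v\le m$, then $\mu$ is weakly sharper and $\mu-\pi$ changes sign once.*

*In (b) and (c), let $\mu_v\propto\pi_v^{1/T}$ for $v\le m$, with $T>1$.*

*(b) Condition (3) holds for this ranking if and only if $\mu_1\ge(1+x)\pi_1$.*

*(c) If $\pi_1>1/2$, then $\bar\pi_t$ majorizes $\pi$ for every $t>0$ if and only if $\mu_1-\mu_2\ge\pi_1-\pi_2$.*

Plain truncation has ratio $1/(1-x)$, so (a) tolerates relative errors up to $x^2$. For an instance of (b), take $\pi=(0.4,0.3,0.1,0.1,0.1)$, $T=2$, and $m=2$. Then $\mu_1\approx0.536>0.52=(1+x)\pi_1$. Theorems 1 and 2 apply to this sampler, and the first-order law does not.

## 5 Related Work

**Entropy dynamics in RLVR.** The model, the sharpness gap, and the first-order law are due to Wang, Steeves & Liu (2026). Their proof writes a sharper sampler as a mixture of truncations and uses the form of the Shannon gradient. Token-level first-order formulas appear in S. Wang et al. (2026), Zhang et al. (2026), and YSS et al. (2026). Ren & Sutherland (2025) analyze how a single negative softmax update can concentrate a distribution. Huang et al. (2026) study the noise effect under exact sampling, which (1) subtracts.

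**Samplers and stochastic orders.** Nadeem et al. (2020) and Mattei & Loureiro (2026) compare the entropy of a truncated or tempered distribution with that of the original. Chen et al. (2026) use the standard fact that a monotone tilt sharpens a distribution in the majorization order. That fact does not give Theorem 2, since $\mu-\pi$ is generally not monotone, even under truncation.

Condition (3) lies between the reversed hazard rate order and first-order stochastic dominance (see Shaked & Shanthikumar, 2007, for these orders). Testing an order against products of monotone functions is a known device (Capéraà, 1988). Lemma 1 is a variant of the classical Chebyshev–Hoeffding covariance identity, and Lemma 3 borrows the concave majorant construction from isotonic regression (Barlow et al., 1972).

## 6 Conclusion

The direction of mismatch drift is fixed at finite steps and is shared by all symmetric concave entropies. It is governed by the inequalities $D_k\ge P_kD_j$, and the universal step limits 2 and 4 are optimal. The results concern plain gradient steps with a constant advantage at one prefix. Shared parameters and Adam remain outside their scope.

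## Impact Statement

This work is theoretical and reports no experiments. It may help practitioners anticipate how a decoding rule affects training.

## References

Barlow, R. E., Bartholomew, D. J., Bremner, J. M., and Brunk, H. D. *Statistical Inference under Order Restrictions*. Wiley, 1972.

Capéraà, P. Tail ordering and asymptotic efficiency of rank tests. *Annals of Statistics*, 16, 1988.

Chen, Y., He, Y., Jordan, M. I., and Yang, F. How sampling shapes LLM alignment: From one-shot optima to iterative dynamics. arXiv:2602.12180, 2026.

Cui, G., et al. The entropy mechanism of reinforcement learning for reasoning language models. arXiv:2505.22617, 2025.

Huang, Y., Yan, B., Tang, Z., Li, W., Li, P., and Liu, Y. A distribution-matching perspective on LLM training algorithms. arXiv:2610.33740, 2026.

Marek, M. and Ryabinin, M. Score centering stabilizes off-policy reinforcement learning. arXiv:2609.20807, 2026.

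Marshall, A. W., Olkin, I., and Arnold, B. C. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2nd edition, 2011.

Mattei, P.-A. and Loureiro, B. The well-tempered classifier: Some elementary properties of temperature scaling. arXiv:2602.14862, 2026.

Nadeem, M., He, T., Cho, K., and Glass, J. A systematic characterization of sampling algorithms for open-ended language generation. AACL-IJCNLP, 2020.

Ren, Y. and Sutherland, D. J. Learning dynamics of LLM finetuning. ICLR, 2025.

Shaked, M. and Shanthikumar, J. G. *Stochastic Orders*. Springer, 2007.

Srivastava, P. Richness is not evenness: Ordered Rényi crossings under self-training. arXiv:2611.08892, 2026.

Wang, S., et al. On the entropy dynamics in reinforcement fine-tuning of large language models. arXiv:2602.03392, 2026.

Wang, Z., Steeves, J., and Liu, C. A sign law for entropy drift under sampler mismatch in RLVR. arXiv:2610.34044, 2026.

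YSS, P., et al. A gradient perspective on RLVR stability and winner advantage policy optimization. arXiv:2606.16154, 2026.

Zhang, J., et al. Entropy polarity in reinforcement fine-tuning: Direction, asymmetry, and control. arXiv:2605.11775, 2026.

## A Proofs and Examples

In A.2 and A.3, $d=\pm(\mu-\pi)$ is oriented as in Section 3.3, and $D_k$ denotes its partial sums. These satisfy (3) and $D_n=0$. Taking $j=n$ in (3) gives $D_k\ge0$. We set $\pi_{n+1}=0$ and write $x(B)=\sum_{v\in B}x_v$.

We repeatedly use summation by parts in the following form. If $f$ is nonincreasing, and $g$ has nonpositive partial sums and total zero, then

$$
\sum_vf_vg_v=\sum_j(f_j-f_{j+1})\sum_{v\le j}g_v\le0. \tag{5}
$$

### A.1 Sharper samplers are weakly sharper

Let $\mu\ne\pi$ be sharper. Break ties in $\pi$ so that $\rho_v=\mu_v/\pi_v$ is nonincreasing. Then $\mu-\pi=\pi(\rho-1)$ changes sign once.

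The ratio $D_k/P_k$ is the $\pi$-weighted mean of $\rho-1$ over the first $k$ tokens. It is therefore nonincreasing in $k$, and it vanishes at $k=n$. Since $\rho$ is not constant, it is positive for $k<n$. For $k\le j$ we get $D_k/P_k\ge D_j/P_j\ge D_j$, which is (3).

If $\pi$ is non-uniform, some $k<n$ has $\pi_k>\pi_{k+1}$, so $\mu$ is non-degenerate. For a flatter sampler, apply the same argument to $1-\rho$.

### A.2 Proof of Theorem 1

**Lemma 1.** *Let $w_1\ge\dots\ge w_n\ge w_{n+1}=0$ and $\psi_1\ge\dots\ge\psi_n$, with $\mathbb E_\pi\psi\ge0$. Then*

$$
\sum_ad_aw_a\psi_a=\sum_{j=1}^n(w_j-w_{j+1})\Big[D_j\,\mathbb E_\pi\psi+\sum_{k=1}^{n-1}(\psi_k-\psi_{k+1})\big(D_{\min(j,k)}-P_kD_j\big)\Big], \tag{6}
$$

*and every term on the right is nonnegative.*

*Proof.* Substitute

$$
w_a=\sum_j(w_j-w_{j+1})\mathbf 1[a\le j],\qquad \psi_a=\mathbb E_\pi\psi+\sum_{k<n}(\psi_k-\psi_{k+1})\big(\mathbf 1[a\le k]-P_k\big)
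$$

and sum over $a$. The factor $D_{\min(j,k)}-P_kD_j$ is nonnegative by (3) when $k\le j$, and it equals $(1-P_k)D_j\ge0$ when $k>j$. $\square$

*Proof of Theorem 1.* Define $q$ and $w$ by (2), and put $\psi_a=\big(F(q)-F(\pi^{(a)})\big)/w_a$. Since $\mu-\pi$ sums to zero,

$$
\Gamma_t^F(\mu)=\sum_a(\mu_a-\pi_a)\,w_a\psi_a.
$$

This is the left side of (6) for a weakly sharper sampler and its negative for a weakly flatter one. We check the hypotheses of Lemma 1.

*The weights are nonincreasing.* If $\pi_u>\pi_v$, then

$$
\log\frac{\pi_u}{\pi_v}=2\operatorname{artanh}\frac{\pi_u-\pi_v}{\pi_u+\pi_v}>\frac{2(\pi_u-\pi_v)}{\pi_1+\pi_2}\ge t(\pi_u-\pi_v).
$$

Hence $q_u>q_v$ and $w_u>w_v$. Tied tokens have equal $q$ and equal $w$.

*The slopes are nonincreasing.* For $y\in[0,1)$ let $G_a(y)=F(q)-F((1-y)q+ye_a)$. This function is convex, $G_a(0)=0$, and $\psi_a=G_a(w_a)/w_a$.

Take $a<b$. The vectors $(1-y)q+ye_a$ and $(1-y)q+ye_b$ differ only in coordinates $a$ and $b$, whose sum is the same in both. Since $q_a\ge q_b$, these two coordinates of the second vector lie between those of the first. The second vector is thus a convex combination of the first and its transposition, which gives $G_a(y)\ge G_b(y)$. By convexity, $G_b(y)/y$ is nondecreasing. Therefore

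$$
\psi_a=\frac{G_a(w_a)}{w_a}\ge\frac{G_b(w_a)}{w_a}\ge\frac{G_b(w_b)}{w_b}=\psi_b.
$$

*Their mean is nonnegative.* By (2),

$$
\sum_a\frac{q_a}{w_a}\big(\pi^{(a)}-q\big)=\sum_aq_a(e_a-q)=0.
$$

So $q$ is an average of the $\pi^{(a)}$ with weights proportional to $q_a/w_a$. Jensen's inequality gives $\mathbb E_q\psi\ge0$, strictly if $F$ is strictly concave. The ratio $q_v/\pi_v\propto e^{-t\pi_v}$ is nondecreasing in $v$, so $q-\pi$ has nonpositive partial sums. By (5), $\mathbb E_\pi\psi\ge\mathbb E_q\psi$.

Lemma 1 now gives the sign of $\Gamma_t^F$.

*Strictness.* Suppose $D_k>0$ and $\pi_k>\pi_{k+1}$. For strictly concave $F$, the term $(w_k-w_{k+1})D_k\,\mathbb E_\pi\psi$ of (6) is positive.

For $\delta$, apply Lemma 1 with $w=\pi$ and $\psi=\log\pi+H(\pi)$, which has mean zero. The term with $j=k$ is

$$
(\pi_k-\pi_{k+1})\log\frac{\pi_k}{\pi_{k+1}}\,(1-P_k)D_k>0.\qquad\square
$$

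### A.3 Proof of Theorem 2

Let $L(s)=\log\sum_v\pi_ve^{sd_v}$, so that $\pi[s]_v=\pi_ve^{sd_v-L(s)}$. Since $d\ne0$ sums to zero, $L$ is strictly convex and

$$
nL(s)=\sum_v\log\pi_v-\sum_v\log\pi[s]_v. \tag{7}
$$

In particular, $\pi[s]$ can be a permutation of $\pi$ only if $L(s)=0$.

For $k<n$ and $j\ge k$, condition (3) gives $D_j-D_k\le D_k(1-P_k)/P_k$. Together with $k\pi_k\le P_k$, this yields

$$
\frac{\pi_k}{1-P_k}(D_j-D_k)\le\frac{D_k}{k}. \tag{8}
$$

The next lemma does not assume (3).

**Lemma 2.** *Let $d\in\mathbb R^n$ have partial sums $D_k$. Suppose that $\sum_{v>k}r_vd_v\le D_k/k$ for every $k<n$ and every distribution $r$ on $\{k+1,\dots,n\}$ whose entries are at most $\pi_k/(1-P_k)$. Then $\mathrm{softmax}(z+sd)$ majorizes $\pi$ for every $s>0$.*

*Proof.* Write $p_v=\pi_ve^{sd_v-L}$ for the new policy and $p_{(1)}\ge\dots\ge p_{(n)}$ for its sorted entries. Let $E_j=\sum_{v\le j}(p_{(v)}-\pi_v)$, with $E_0=0$. Suppose majorization fails, and let $k$ be the first index with $E_k<0$. Then $k<n$, and $\theta:=p_{(k)}<\pi_k$.

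For the first $k$ tokens, $\log y\le y-1$ gives

$$
sD_k-kL=\sum_{v\le k}\log\frac{p_v}{\pi_v}\le\sum_{v\le k}\log\frac{p_{(v)}}{\pi_v}\le\sum_{v\le k}\frac{p_{(v)}-\pi_v}{\pi_v}.
$$

The last sum equals $E_k/\pi_k+\sum_{j<k}E_j(1/\pi_j-1/\pi_{j+1})$, which is negative. Hence $sD_k/k<L$.

For the other tokens, put $x_v=\min(p_v,\theta)$. The sum of $x_v$ over all tokens is $k\theta+1-P_k-E_k$, and the first $k$ tokens contribute at most $k\theta$. So $X:=\sum_{v>k}x_v>1-P_k$. The distribution $r_v=x_v/X$ on $v>k$ therefore satisfies $r_v\le\pi_k/(1-P_k)$. Using $p_v\ge x_v$ and $a\log(a/b)\ge a-b$,

$$
\sum_{v>k}x_v(sd_v-L)\ge\sum_{v>k}x_v\log\frac{x_v}{\pi_v}\ge X-(1-P_k)>0.
$$

Thus $s\sum_{v>k}r_vd_v>L>sD_k/k$, contrary to the hypothesis. $\square$

*Proof of (a).* Fix $k<n$. Because $d$ changes sign once, $\sum_{v>k}\max(d_v,0)=D_j-D_k$ for some $j\ge k$. For any $r$ as in Lemma 2, inequality (8) gives

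$$
\sum_{v>k}r_vd_v\le\frac{\pi_k}{1-P_k}(D_j-D_k)\le\frac{D_k}{k}.
$$

So $\pi[s]$ majorizes $\pi$. By strict convexity,

$$
L(s)>s\,\mathbb E_\pi d=s\sum_j(\pi_j-\pi_{j+1})D_j\ge0,
$$

and (7) makes the majorization strict. $\square$

Part (b) needs a criterion for majorization that tolerates some reordering.

**Lemma 3.** *Let $k\le n$, and let $x_1,\dots,x_k>0$ satisfy $\sum_{v\le j}x_v\le P_j$ for all $j\le k$, with equality at $j=k$. If $x_v/(1-\pi_v)$ is nonincreasing, then $(\pi_1,\dots,\pi_k)$ majorizes $x$.*

*Proof.* Fix $B\subseteq\{1,\dots,k\}$. We must show $x(B)\le P_{|B|}$. Put $a_v=1-\pi_v>0$, and take the least concave majorant of the points

$$
\Big(\sum_{v\le j}a_v,\ \sum_{v\le j}a_v\mathbf 1[v\in B]\Big),\qquad j=0,\dots,k.
$$

Its vertices divide $\{1,\dots,k\}$ into consecutive blocks $I$. For $v\in I$, let $\alpha_v=a(B\cap I)/a(I)$ be its slope on that block. Then $\alpha$ is nonincreasing, and the sequence $a_v(\mathbf 1[v\in B]-\alpha_v)$ has nonpositive partial sums and total zero.

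Apply (5) to this sequence with $f_v=x_v/a_v$, and then to $x-\pi$ with $f=\alpha$. We get

$$
x(B)\le\sum_v\alpha_vx_v\le\sum_v\alpha_v\pi_v=y(B),\qquad\text{where }y_v=\frac{\pi(I)\,a_v}{a(I)}\text{ for }v\in I.
$$

On each block,

$$
y_v=\sum_{u\in I}\frac{1-\pi(I)\mathbf 1[u=v]}{|I|-\pi(I)}\,\pi_u.
$$

These coefficients are nonnegative because $\pi(I)\le1$, and all their row and column sums equal one. Hence $(\pi_1,\dots,\pi_k)$ majorizes $y$, and $y(B)\le P_{|B|}$. $\square$

*Proof of (b).* The minimum in (4) is over a nonempty set, since a nonzero nondecreasing vector with sum zero has $D_1<0$. Assume $s^*>0$, as otherwise there is nothing to prove. Let $0<s\le s^*$ and $p=\pi[-s]$. By (4),

$$
\frac{p_v}{1-\pi_v}=\exp\big(\operatorname{logit}\pi_v-sd_v-L(-s)\big)
$$

is nonincreasing in $v$.

We claim that $R_k:=\sum_{v\le k}p_v\le P_k$ for all $k$. Otherwise let $k<n$ be the first index with $R_k>P_k$. The vector $x=(P_k/R_k)(p_1,\dots,p_k)$ satisfies the hypotheses of Lemma 3. Since the sum of logarithms is symmetric and concave,

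$$
\sum_{v\le k}\log p_v>\sum_{v\le k}\log x_v\ge\sum_{v\le k}\log\pi_v.
$$

This says $L(-s)<-sD_k/k$.

Let $\tau=\sum_{v>k}\pi_vd_v/(1-P_k)$. Jensen's inequality gives

$$
1>\frac{1-R_k}{1-P_k}=\sum_{v>k}\frac{\pi_v}{1-P_k}e^{-sd_v-L(-s)}\ge e^{-s\tau-L(-s)},
$$

so $L(-s)>-s\tau$. The two bounds force $\tau>D_k/k$. But summation by parts and (8) give

$$
\tau=\sum_{j>k}(\pi_j-\pi_{j+1})\frac{D_j-D_k}{1-P_k}\le\frac{\pi_{k+1}}{\pi_k}\cdot\frac{D_k}{k}\le\frac{D_k}{k}.
$$

This contradiction proves the claim. Lemma 3 with $k=n$ now shows that $\pi$ majorizes $\pi[-s]$.

At $s=s^*$, majorization and (7) give $L(-s^*)\le0=L(0)$. Strict convexity gives $L(-s)<0$ for $0<s<s^*$, so the majorization is strict there. $\square$

*Proof of (c).* Here $d=\pi-\mu$ and $\mu_v\ge\mu_{v+1}$, so $d_v-d_{v+1}\le\pi_v-\pi_{v+1}$. The derivative of $\operatorname{logit}p$ is $1/(p(1-p))\ge4$, with equality only at $p=1/2$. Every ratio in (4) therefore exceeds 4. $\square$

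### A.4 Proof of Theorem 3

From here on $d=\mu-\pi$. Let $D(y)$, for $y\in[0,1]$, interpolate linearly between $(0,0)$ and the points $(P_k,D_k)$. Refinement leaves this function unchanged.

*(a)* Assume (3). For each $j$, interpolation gives $D(y)\ge yD_j$ on $[0,P_j]$. In particular $D\ge0$. If $y\le y'$, then $D(y')$ is at most the largest of $D(y)$ and the values $D_j$ with $P_j\ge y$. Hence $D(y)\ge yD(y')$, which gives (3) for every refinement.

For the converse, let $F$ be the Tsallis entropy of order $\alpha>1$, and consider a refinement with token probabilities $p_v=\pi_v/m_v$. Differentiating the softmax of the refined pair gives

$$
\frac{\mathrm d}{\mathrm dt}\Gamma_t^F\Big|_{t=0}=-\frac{\mathrm d}{\mathrm dt}F(\bar\pi_t)\Big|_{t=0}=\frac{\alpha}{\alpha-1}J_\alpha(p),
$$

$$
J_\alpha(p)=\sum_vd_vp_v\Big(p_v^{\alpha-1}-\sum_u\pi_up_u^{\alpha-1}\Big),
$$

where both sums run over the original tokens. The function $J_\alpha$ is continuous and positively homogeneous on nonnegative vectors.

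Suppose $D_k<P_kD_j$ with $k\le j$. Take $p_v=1$ for $v\le k$, $p_v=1-\varepsilon$ for $k<v\le j$, and $p_v=0$ otherwise. Letting $\alpha\to\infty$ and then $\varepsilon\to0$ sends $J_\alpha(p)$ to $D_k-P_kD_j<0$. Fix $\varepsilon$ and $\alpha$ with $J_\alpha(p)<0$, and perturb $p$ to a positive, strictly decreasing vector with the same property.

Put $m_v=\lceil M\pi_v/p_v\rceil$. Then $M\pi_v/m_v\to p_v$ as $M\to\infty$, so a large $M$ gives a refinement with $J_\alpha<0$. For small $t>0$ its exact gap is negative. Its mean update raises $F$, which rules out majorization.

*(b)* For small $x>0$ take

$$
\pi=\big(\tfrac12,\ \tfrac12-x,\ x\big),\qquad d=x\big(\tfrac\lambda2,\ 1-\tfrac\lambda2,\ -1\big).
$$

Then $0\le D\le x$ everywhere, $D(y)\ge\lambda xy$ on $[0,1-x]$, and $D$ decreases on $[1-x,1]$. Every refinement therefore satisfies $D_k\ge\lambda P_kD_j$ for $k\le j$.

The sharpness gap of a refinement is $\sum_vd_vp_v\big(\log p_v-\sum_u\pi_u\log p_u\big)$, which is positively homogeneous in $p$. At $p=(e^\varepsilon,1,x)$, this expression divided by $x$ tends to $\frac\varepsilon4(\lambda e^\varepsilon+\lambda-2)$ as $x\to0$. The limit is negative for small $\varepsilon>0$. Fix such an $\varepsilon$ and a small $x$, and approximate $p$ by a refinement as in (a).

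*(c)* For $t>2$, take two tokens with logit difference $\Lambda>0$ and top-1 sampling. Sampling token 1 changes the difference to $\Lambda+2t\pi_2$. Sampling token 2 changes it to $\Lambda-2t\pi_1$. The second has larger absolute value when $\Lambda<t(\pi_1-\pi_2)=t\tanh(\Lambda/2)$, which holds for small $\Lambda$. Then

$$
\Gamma_t^H=\pi_2\big(H(\pi^{(2)})-H(\pi^{(1)})\big)<0.
$$

For $t<0$, take $\pi=(\frac{1-\varepsilon}2,\frac{1-\varepsilon}2,\varepsilon)$ and top-2 sampling. Then $\Gamma_t^H=\varepsilon\big(H(\pi^{(3)})-H(\pi^{(1)})\big)$. As $\varepsilon\to0$, $\pi^{(3)}\to(\frac12,\frac12,0)$ and $\pi^{(1)}\to(e^t,1,0)/(e^t+1)$. So $\Gamma_t^H>0$ for small $\varepsilon$.

*(d)* Take $\pi=(p,r,\dots,r)$ with $p>r$ and top-1 sampling. At $s=s^*$ we have $\pi[-s]_v=(1-\pi_v)/(n-1)$, whose first coordinate is $r$. For $s>s^*$ that coordinate is below $r=\min_v\pi_v$, so $\pi$ does not majorize $\pi[-s]$.

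With two tokens and uniform sampling, the mean update changes the logit difference from $\Lambda$ to $\Lambda-t\tanh(\Lambda/2)$. For $t>4$ and small $\Lambda>0$ this is below $-\Lambda$, so $H$ falls. $\square$

### A.5 Proof of Proposition 1

*(a)* The vector $d$ is positive on the first $m$ tokens and negative afterward, so $0\le D_j\le D_m=x$. For $k\le m$ we have $D_k\ge xP_k\ge P_kD_j$. For $m<k\le j$ we have $D_k\ge D_j\ge P_kD_j$.

*(b)* Necessity is (3) with $k=1$ and $j=m$. For $T>1$, the smallest ratio $\mu_v/\pi_v$ among kept tokens occurs at $v=1$, so sufficiency follows from (a).

*(c)* The stated inequality is $d_1\ge d_2$. If it fails, the probability of token 1 under $\bar\pi_t$ tends to zero as $t\to\infty$. At some $t>0$ it equals $1/2$. The largest probability is then $1/2<\pi_1$, and majorization fails.

Suppose $d_1\ge d_2$. On the kept tokens $d_v=g(\pi_v)$, where $g(y)=Cy^{1/T}-y$ for a constant $C>0$. This function is concave and $g(0)=0$. If $m\ge2$, then $g(\pi_1)\ge g(\pi_2)$ and $\pi_1>\pi_2$ make $g$ nondecreasing on $[0,\pi_2]$. Hence

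$$
d_1\ge\dots\ge d_m\ge0>d_v\qquad(v>m),
$$

which also holds when $m=1$.

For $k<m$, the mean $D_k/k\ge d_k$ is at least every later entry of $d$. For $k\ge m$, it equals $(1-P_k)/k\ge0$ and all later entries are negative. Lemma 2 therefore applies. $\square$

### A.6 Examples

**Example: Theorem 2(a) needs a condition beyond (3).** Let $\pi_1=1/10$, followed by 180 tokens of probability $1/200$. Let $1000\,d$ consist of an entry $1$, eleven pairs $(2,-2)$, an entry $-1$, and then zeros. For $k\le23$ we have $1000D_k\in\{1,3\}$ and $P_k\le0.21$, and $D_k=0$ afterward. So (3) holds. As $s\to\infty$, however, $\pi[s]$ tends to the uniform distribution on eleven tokens, whose largest entry is below $\pi_1$.

**Example: Theorem 1 does not extend to two samples at one prefix.** Take $\pi=(\frac{1-\varepsilon}2,\frac{1-\varepsilon}2,\varepsilon)$, top-2 sampling, and $F(p)=1-\max_vp_v$. Average the gradients of two independent samples, with $t>0$. As $\varepsilon\to0$, the expected largest probability tends to $\frac12+\frac14\tanh\frac t2$ given that both samples are kept tokens. It tends to $\frac12+\frac12\tanh\frac t4$ given that exactly one is. The analogue of (1) is therefore

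$$
\frac\varepsilon2\Big(\tanh\frac t2-2\tanh\frac t4\Big)+o(\varepsilon),
$$

which is negative for small $\varepsilon$.
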